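# The Best Guarantee for Coupon Allocation with Distribution Costs, Relative to the Concave Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

A coupon campaign may face two budgets: one on redeemed coupons, which must hold in expectation, and one on distribution, which must always hold. Tang (2018) measures such campaigns against a concave relaxation and states a guarantee of $(1-1/e)/8\approx0.079$ for submodular cascades. We determine how far this constant can be raised. Suppose that the cascade is monotone submodular, larger coupons are at least as likely to be adopted, and each single user can be reached within the distribution budget. Then the optimal constant for polynomial-time randomized algorithms with value queries is
$$\alpha=1-1/\xi=0.4569\ldots,\qquad\text{where }\xi>0\text{ solves }\xi=2-e^{-\xi}.$$
Exceeding it by any fixed amount takes exponentially many queries. For explicit independent cascade networks, it cannot be done in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With unlimited computation the optimal constant is $1/2$. The matching algorithm rests on a new rounding of the knapsack polytope that never evaluates the objective and never increases a marginal. It also comes arbitrarily close to $\alpha$ for $\epsilon$-approximately submodular cascades on $n$ users when $\epsilon n\to0$.

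## 1 Introduction

A firm that promotes a product with coupons pays twice. It pays to deliver each coupon, and it pays again when the coupon is redeemed. Tang [2018] bounds the first cost in every outcome and the second on average, and asks for a randomized allocation with a large expected cascade.

His analysis compares the allocation with the optimum $\mathrm{LP}$ of a relaxation built on the concave extension of the objective. His Theorem 2 states the guarantee $(1-2b)b\,\beta(\epsilon)\cdot\mathrm{LP}$, where $b\le1/2$ is a parameter and $\epsilon$ is the distance of the cascade from submodularity. At $\epsilon=0$ this is at most $0.0791\cdot\mathrm{LP}$.

We ask what the best theorem of this form is. The answer comes from a conflict between the two budgets. A user who exhausts the distribution budget forces the firm to alternate between that user and everybody else. The others must then be served in concentrated bursts, which the redemption budget permits but diminishing returns penalize. The best trade-off yields exactly $\alpha$. Most of our work goes into showing that no other pattern of costs is worse.

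Our contributions, under the assumptions of Section 3.2, are as follows.

1. For $\epsilon\le1/2$ and any $\delta>0$, a polynomial-time algorithm obtains $(1-\delta)\alpha\rho(\epsilon)\cdot\mathrm{LP}$, where $\rho(\epsilon)=(1-\epsilon)^2/((1+\epsilon)^2+4\epsilon n)$ (Theorem 2). For small $\delta$ this exceeds Tang's ratio at every such $\epsilon$.
2. The constant $\alpha$ cannot be improved, even with $\epsilon=0$ and one coupon type (Theorem 3).
3. The worst-case ratio of the best policy to $\mathrm{LP}$ is exactly $\frac{1-\epsilon}{2(1+\epsilon)}$ (Theorem 4). At $\epsilon=0$, the drop from $1/2$ to $\alpha$ is therefore computational.
4. For a general monotone submodular objective on user-coupon pairs, the optimal constant is $(e-1)/(2e-1)\approx0.387$ (Theorem 5).

All these ratios are relative to $\mathrm{LP}$. The guarantees also hold against the optimal policy, but our lower bounds do not exclude better ratios against that smaller benchmark. Table 1 lists the recurring symbols.

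**Table 1: Symbols.**

| Notation | Meaning |
|---|---|
| $\xi$ | positive root of $\xi=2-e^{-\xi}$; $1.8414<\xi<1.8415$ |
| $\alpha$ | $1-1/\xi$; $0.4569<\alpha<0.45697$ |
| $\omega$ | $1/\alpha$; $2.1883<\omega<2.1886$ |
| $\kappa$ | $\omega-2+\alpha=(\omega-1)/\xi$ |
| $h(i\mid Z)$ | $h(Z\cup\{i\})-h(Z)$ |
| $(x)_+$ | $\max\{x,0\}$ |

## 2 Related Work

Influence maximization originates with Kempe et al. [2003], and Horel and Singer [2016] study approximate submodularity. Under hard knapsack constraints, enumeration gives $1-1/e$ against the *integral* optimum [Sviridenko, 2004]. The same holds up to an arbitrarily small loss when a matroid is added [Chekuri et al., 2010]. These ratios do not hold against our relaxation, whose gap is $2$.

The usual route to a bound against the relaxation, which Tang follows, is continuous greedy [Calinescu et al., 2011] followed by contention resolution [Chekuri et al., 2014]. The first stage loses a factor $1-1/e$. For the second, Jiang et al. [2022] obtain the optimal online knapsack constant $1/(3+e^{-2})\approx0.319$. Even offline, items of size just above $1/2$ limit the selection probability on the full knapsack polytope to $(1-e^{-2})/2\approx0.432$. Our overall constant exceeds this limit on the second stage alone.

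We do not rely on Tang's rounding. As printed, it scans pairs from cheap to expensive, so a pair costing the whole budget never survives when a cheap pair is present.

Several of our tools are borrowed:

- The linear bounds (1) below are due to Nemhauser and Wolsey [1981], and their use along a Poisson process to Calinescu et al. [2011].
- Cutting sorted fractional items into slots follows Shmoys and Tardos [1993].
- Our hidden-set function is a variant of those of Nemhauser and Wolsey [1978] and Mirrokni et al. [2008].
- Opposing one large item to many small ones is a familiar pattern. Goemans and Pan [2026] use it to show that a knapsack contention resolution guarantee is tight.

## 3 Preliminaries

### 3.1 Submodular Functions and the Concave Extension

Throughout, monotone submodular functions vanish at $\emptyset$. The concave extension $h^+(\mathbf y)$ is the maximum of $\mathbb E\,h(O)$ over random sets $O$ with $\Pr[i\in O]\le y_i$ for all $i$. If $h$ is monotone submodular, then $h(O)\le h(Z)+\sum_{i\in O}h(i\mid Z)$. Hence, for every set $Z$,
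$$h^+(\mathbf y)\le\Lambda_Z(\mathbf y):=h(Z)+\sum_iy_i\,h(i\mid Z).\tag{1}$$

### 3.2 Coupon Model

There are $n$ users and $m$ positive coupon values, giving $N=nm$ pairs $[vd]$. Under an allocation $S$ of pairs, user $v$ independently becomes a seed with probability $p_v(d)>0$, where $d$ is her largest coupon. A user without a coupon is not a seed. A seed set $U$ yields the cascade $\gamma(U)$, and $f(S)$ denotes the expected cascade of $S$.

A pair $i=[vd]$ has expected redemption cost $c_i=d\,p_v(d)$ and distribution cost $a_i=a_v\ge0$. We scale the distribution budget to $1$ and write $a(S)=\sum_{i\in S}a_i$. We assume that:

- $(1-\epsilon)q\le\gamma\le(1+\epsilon)q$ for a monotone submodular $q$, with $\epsilon\le1/2$;
- each $p_v$ is nondecreasing;
- $a_v\le1$ for every $v$.

Without the last assumption, the relaxation has unbounded gap.

Define $g$ from $q$ as $f$ is defined from $\gamma$. Then $(1-\epsilon)g\le f\le(1+\epsilon)g$, and $g$ is monotone submodular. To see the latter, give each user a uniform threshold in $[0,1]$, and let $[vd]$ cover $v$ if her threshold is at most $p_v(d)$. Then $g(S)$ is the expectation of $q$ on the users covered by $S$.

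Algorithms know the model parameters and have value queries to $f$. Their running times assume exact real arithmetic and sampling.

## 4 Problem Statement

Fix a redemption budget $B>0$. A policy is a random allocation $S$, and Tang's problem is:

> **P.A.1:** Maximize $\mathbb E f(S)$ subject to
> (Ca) $S$ always has at most one pair per user;
> (Cb) $\mathbb E\sum_{i\in S}c_i\le B$;
> (Cd) $a(S)\le1$ always.

Its relaxation, with optimal solution $\mathbf y^+$ and value $\mathrm{LP}$, is:

> **P.B.1:** Maximize $f^+(\mathbf y)$ over
> $P=\{\mathbf y\ge0:\ \sum_dy_{vd}\le1\ \forall v,\ \ \mathbf c\cdot\mathbf y\le B,\ \ \mathbf a\cdot\mathbf y\le1\}$.

The output of a randomized algorithm must be a feasible policy on every instance.

Discarding all but each user's largest coupon leaves $f$ unchanged and raises no cost. Any random set that satisfies (Cd) and has marginals at most some $\mathbf y\in P$ therefore gives a feasible policy of the same value.

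## 5 An Approximate Solution

Our main technical result does not involve coupons.

**Theorem 1.** *Let $\mathbf a,\mathbf y\in[0,1]^N$ satisfy $\mathbf a\cdot\mathbf y\le1$. From $\mathbf a$ and $\mathbf y$ alone, one can sample in polynomial time random sets $T$ and $Z$ such that $a(T)\le1$ always, $\Pr[i\in T]\le y_i$ for all $i$, and every monotone submodular $h$ satisfies*
$$\mathbb E\,h(T)\ \ge\ \alpha\,\mathbb E\,\Lambda_Z(\mathbf y)\ \ge\ \alpha\,h^+(\mathbf y).$$

We first show how the auxiliary set $Z$ guides the search for $\mathbf y$, and then prove the theorem.

### 5.1 The Fractional Step

Let $u_i=\min\{1,B/c_i\}$ and $M=\max_iu_if(\{i\})/(1-\epsilon)$. Every $\mathbf y\in P$ has $y_i\le u_i$, and $u_i\mathbf 1_i\in P$. Hence $M\le\mathrm{LP}/(1-\epsilon)$. If $M=0$, then $f\equiv0$, so assume $M>0$.

> **Algorithm 1.** Set $J=\lceil(3N/\delta)^2\rceil$ and $\mathbf y^1=0$. For $j=1,\dots,J$:
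> 1. Sample $T_j,Z_j$ from $\mathbf y^j$ by Theorem 1.
> 2. Set $x^j_i=\min\left\{\frac{f(\{i\})}{1-\epsilon},\ \frac{f(Z_j\cup\{i\})}{1-\epsilon}-\frac{f(Z_j)}{1+\epsilon}\right\}$ for each $i$.
> 3. Obtain $\mathbf y^{j+1}\in P$ by a projected gradient ascent step on the payoff $\mathbf x^j\cdot\mathbf y$, in the coordinates $y_i/u_i$, with step size $1/(M\sqrt J)$.
>
> Return $T_j$ for a uniformly random $j$, keeping each user's largest coupon.

**Theorem 2.** *For $\delta\in(0,1)$, Algorithm 1 runs in time polynomial in $N$ and $1/\delta$. It returns a feasible policy of value at least $(1-\delta)\alpha\rho(\epsilon)\,\mathrm{LP}$.*

*Proof.* Feasibility follows from Section 4 and the convexity of $P$. Put $\lambda=(1+\epsilon)/(1-\epsilon)\le3$. Then
$$g(i\mid Z_j)\le x_i^j\le\lambda\,g(i\mid Z_j)+(\lambda-1/\lambda)\,g(Z_j).$$

Online gradient ascent with diameter $D$, gradient norms at most $G$ and step $D/(G\sqrt J)$ has average regret at most $DG/\sqrt J$ on every sequence of linear payoffs [Zinkevich, 2003]. Here $D=\sqrt N$ and $G=M\sqrt N$ are valid, so the average regret is at most $\delta\,\mathrm{LP}/(1+\epsilon)$.

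We have $g^+(\mathbf y^+)\ge\mathrm{LP}/(1+\epsilon)$ and $\sum_iy_i^j\le n$. Applying (1) to $g$ therefore gives
$$\frac{(1-\delta)\mathrm{LP}}{1+\epsilon}\le\frac1J\sum_j\big(g(Z_j)+\mathbf x^j\cdot\mathbf y^j\big)\le\frac{\lambda+n(\lambda-1/\lambda)}J\sum_j\Lambda_{Z_j}(\mathbf y^j).$$
Take expectations, apply Theorem 1 in each round, and use $f\ge(1-\epsilon)g$. The resulting ratio is $(1-\delta)\alpha/(\lambda^2+n(\lambda^2-1))=(1-\delta)\alpha\rho(\epsilon)$. ∎

For comparison, Tang's ratio is at most
$$\frac{\beta(\epsilon)}8\le\frac{(1-\epsilon)^2}{8(1+\epsilon)(1+(2n+1)\epsilon)}\le\frac{\rho(\epsilon)}4.$$

### 5.2 Rounding

Lay the items along $[0,\infty)$ in nonincreasing order of size, giving item $i$ a half-open interval of length $y_i$. Fill the rest of the half-line with a dummy item of zero size and no value. We identify each point $\tau$ with its item and write $s(\tau)$ for its size. Then
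$$s=\sum_b\nu_b\mathbf 1_{[0,b)},\qquad\nu_b\ge0,\qquad\sum_b\nu_b\,b\le1,\tag{2}$$
where $b$ ranges over the right endpoints of the real items. Also, $\Lambda_Z(\mathbf y)=h(Z)+\int_0^\infty h(\tau\mid Z)\,d\tau$.

Let $\Pi(t,r)$ be a Poisson process of rate $r$ on $[t,\infty)$. Let $C(t,r)$ contain one independent uniform point from each slot $[t+j/r,\,t+(j+1)/r)$, $j\ge0$. Both sets are empty if $r=0$. For $r>0$, the size of $C(t,r)$ is at most
$$z(t,r):=\sum_{j\ge0}s(t+j/r)=\sum_{b>t}\nu_b\lceil r(b-t)\rceil,$$
and we set $z(t,0)=0$.

We use two standard facts. Both remain true if an independent random set is added to the argument of $h$.

**(F1)** If $Z_\theta$ is Poisson with intensity $\mu_0+\theta\mu_1$, where $\mu_1\ge0$, then
$$\frac d{d\theta}\mathbb E\,h(Z_\theta)=\int\mu_1(\tau)\,\mathbb E\,h(\tau\mid Z_\theta)\,d\tau.$$
In particular, $\mathbb E\,h(Z_\theta)$ is concave in $\theta$.

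**(F2)** Replacing a Poisson process of total mass one by a single point with the same intensity does not decrease $\mathbb E\,h$. Indeed, the expected value after $k$ independent draws is concave in $k$, and Jensen's inequality applies. In particular, $C(t,r)$ is at least as good as $\Pi(t,r)$.

#### Plans

A *plan* consists of a cut $t$, a step function $\varphi:[0,t)\to[0,1]$ and a width $\ell>0$. Put
$$L=\int_0^t\varphi,\qquad W=\omega-t+L,\qquad w=1-\varphi+\frac WL\varphi,\qquad r(\tau)=\frac{W\varphi(\tau)}{L\,w(\tau)\,\ell}.$$
We require $\ell\le L$ and $0<W\le\omega\ell$. Since $\int_0^tw=\omega$, the function $\alpha w$ is a probability density.

The plan draws $\tau$ with density $\alpha w$ and outputs
$$T=\{\tau\}\cup C(t,r(\tau)).$$
It *fits* if $s(\tau)+z(t,r(\tau))\le1$ for every $\tau<t$. In that case $a(T)\le1$ always.

The points of $T$ have intensity $\alpha w\le\alpha\max\{1,W/L\}\le1$ before the cut, and $\alpha W/\ell\le1$ after it. Thus $\Pr[i\in T]\le y_i$.

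We use two families of plans.

- **Type A:** $t=t_0:=2-\alpha$, with any $\varphi$ such that $L\ge1/\xi$, and $\ell=L$. Here $W=\kappa+\ell$, which is at most $\omega\ell$ because $\kappa=(\omega-1)/\xi$.
- **Type B, with parameter $\eta\in[0,\alpha)$:** $t=\omega-1.4\eta$, $\varphi=\mathbf 1_{[\eta,t)}$ and $\ell=\omega-1-0.6\eta$. Here $L=\omega-2.4\eta>\ell$ and $W=\omega-\eta\le\omega\ell$.

**Lemma 1.** *For a plan of either type, there is an efficiently samplable $Z$, not depending on $h$, with $\mathbb E\,h(T)\ge\alpha\,\mathbb E\Lambda_Z(\mathbf y)$.*

*Proof.* Let $\Pi=\Pi(t,1/\ell)$, and let $X$ be an independent point with density $\varphi/L$. Put $G=\mathbb E\,h(\Pi)$ and $V=\mathbb E\,h(\{X\}\cup\Pi)$.

For each $\tau$, the rate $r(\tau)$ is the convex combination of $0$ and $1/\ell$ with weights $(1-\varphi)/w$ and $W\varphi/(Lw)$. By (F2) and the concavity in (F1),
$$\mathbb E\,h(T)\ge\alpha\Big(\int_0^t(1-\varphi(\tau))\,h(\{\tau\})\,d\tau+WV\Big).$$
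Since $h(\tau\mid Z)\le h(\{\tau\})$, it suffices to find $Z$ with $\mathbb E\,\Phi(Z)\le WV$, where
$$\Phi(Z)=h(Z)+\int_0^t\varphi(\tau)\,h(\tau\mid Z)\,d\tau+\int_t^\infty h(\tau\mid Z)\,d\tau.$$

The first candidate is $\Pi$. By (F1), the last integral has expectation at most $\ell G$, so
$$\mathbb E\,\Phi(\Pi)\le G+L(V-G)+\ell G.\tag{3}$$

For the second candidate, put $u=1/L$. For $0\le\theta\le u$, let $Z_\theta$ be Poisson with intensity $\theta\varphi$ before the cut and $\theta+1/\ell-u$ after it. Let $F(\theta)=\mathbb E\,h(Z_\theta)$. Then:

- $F+F'=\mathbb E\,\Phi(Z_\theta)$, by (F1);
- $F(0)\ge(1-\ell u)G$, by concavity;
- $F(u)\le V$, by (F2).

Let $Z'=Z_\theta$, where $\theta$ has density proportional to $e^\theta$ on $[0,u]$. Integrating $(e^\theta F)'$ gives
$$(e^u-1)\,\mathbb E\,\Phi(Z')\le e^uV-(1-\ell u)G.\tag{4}$$

*Type A.* Here $\ell u=1$ and $u\le\xi$. The function $1/(1-e^{-u})-1/u$ is increasing, since its derivative is $u^{-2}-(2\sinh(u/2))^{-2}>0$. At $u=\xi$ it equals $1/(\xi-1)-1/\xi=\kappa$. So (4) gives $\mathbb E\,\Phi(Z')\le(\kappa+\ell)V=WV$.

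*Type B.* Put $\Delta=G-\frac79V$. Inequality (3) becomes
$$\mathbb E\,\Phi(\Pi)\le WV+1.8\eta\Delta.$$
Eliminating $\eta$ in favor of $L$ gives
$$W-1=\tfrac7{12}\omega-1+\tfrac5{12}L\ge0.276+\tfrac5{12}L,\qquad\ell=\tfrac34\omega-1+\tfrac14L\le0.642+\tfrac14L.$$
Using $e^u-1\ge u+u^2/2$ and $u\ge\alpha$, we obtain
$$(W-1)(e^u-1)+\tfrac79(1-\ell u)\ge1-0.02u+0.138u^2\ge1.$$
Hence (4) gives
$$\mathbb E\,\Phi(Z')\le WV-\zeta\Delta,\qquad\zeta=\frac{1-\ell u}{e^u-1}>0.$$
Take $Z=\Pi$ with probability $\zeta/(\zeta+1.8\eta)$, and $Z=Z'$ otherwise. The terms in $\Delta$ cancel. ∎

It remains to find a plan that fits. We show that if every plan failed, averaging the failures would contradict the knapsack constraint.

**Lemma 2.** *Some plan of type A or B fits, and one can be found in polynomial time.*

*Proof.* For $\tau<t_0$, let
$$R(\tau)=\max\{r\in[0,\xi]:\ s(\tau)+z(t_0,r)\le1\}.$$
The maximum exists because $z(t_0,\cdot)$ is nondecreasing and left-continuous, and $s\le1$. The function $R$ is a nondecreasing step function.

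For each positive value $\sigma$ of $R$, put
$$\chi_\sigma(r)=\frac r{1+\kappa(\sigma-r)},\qquad I(\sigma)=\int_0^{t_0}\chi_\sigma(\min\{R(\tau),\sigma\})\,d\tau.$$

Suppose that $I(\sigma)\ge1$. Take $\varphi=\chi_\sigma(\min\{R,\sigma\})/(\sigma I(\sigma))$ and $\ell=L=1/\sigma$. This is a plan of type A, and its rate is
$$r=\frac{\sigma(1+\kappa\sigma)\varphi}{1+\kappa\sigma\varphi}.$$
This expression increases with $\varphi$, and it equals $\min\{R,\sigma\}$ when $\varphi=\chi_\sigma(\min\{R,\sigma\})/\sigma$. So $r\le R$, and the plan fits.

Now assume, for a contradiction, that $I(\sigma)<1$ for every such $\sigma$ and that no plan of type B fits.

*Step 1: $R$ is small.* We claim that
$$R(\tau)(t_0-\tau)<1\quad\text{for all }\tau<t_0,\qquad\text{and}\qquad\int_\alpha^1R<\frac12.\tag{5}$$
The first claim follows by taking $\sigma=R(\tau)$ when this value is positive.

For the second, note that $[\alpha,1)$ and $[1,t_0)$ both have length $1/\xi$. If the claim fails, then $R$ has mean at least $\xi/2$ on $[\alpha,1)$. Hence $\sigma:=R(1)=\xi/2+x$ for some $x\ge0$. Since $\chi_\sigma$ is convex and increasing on $[0,\sigma]$,
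$$I(\sigma)\ge\frac{1/2}{1+\kappa x}+\frac\sigma\xi\ge1+\Big(\frac1\xi-\frac\kappa2\Big)x\ge1,$$
which is a contradiction.

*Step 2: one failure for each point of $[0,1)$.* Let $\tau\in[\alpha,1)$. By (5), $R(\tau)<\xi$, so every slightly larger rate overflows the knapsack. Thus $\sum_b\nu_bN_\tau(b)>1$, where
$$N_\tau(b)=\mathbf 1[\tau<b]+\mathbf 1[t_0<b]+\lfloor R(\tau)(b-t_0)_+\rfloor.$$

Next let $\eta\in[0,\alpha)$. The failure of the corresponding plan of type B means that $s(\eta)+\sum_{j\ge0}s(t+j\ell)>1$. The bounds in Table 1 give $\omega-2\ge0.4\alpha$, $2\omega-3\ge3\alpha$ and $\omega-1\ge2.6\alpha$. These imply, respectively,
$$t\ge2-\eta,\qquad t+\ell\ge2+3\alpha-2\eta,\qquad\ell\ge2\alpha.$$
Thus $\sum_b\nu_bN_\eta(b)>1$, where
$$N_\eta(b)=\mathbf 1[\eta<b]+\mathbf 1[2-\eta<b]+\#\{j\ge1:\ 2+\alpha+2\alpha j-2\eta<b\}.$$

*Step 3: averaging.* We show that, for every $b>0$,
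$$\int_0^\alpha N_\eta(b)\,d\eta+\int_\alpha^1N_\tau(b)\,d\tau\le b.\tag{6}$$

The first terms of $N_\eta$ and $N_\tau$ together contribute $\min\{b,1\}$. The second terms contribute $0$ if $b\le t_0$, and $\min\{b-1,1\}$ otherwise. It therefore suffices to bound the third terms by $(b-2)_+$.

As $\eta$ varies, the points $2+\alpha+2\alpha j-2\eta$ sweep $(2+\alpha,\infty)$ once, at speed two. So the third term of $N_\eta$ contributes exactly $(b-2-\alpha)_+/2$. There are three cases.

- If $b\le t_0$, both third terms vanish.
- If $b\ge2+\alpha$, then by (5) the third term of $N_\tau$ contributes at most $(b-2+\alpha)/2$. The total is at most $b-2$.
- If $t_0<b<2+\alpha$, only $N_\tau$ contributes. Its floor is at most $1$, because $R(\tau)(b-t_0)<2\alpha\xi<2$. By (5), the floor can equal $1$ only if $t_0-\tau<b-t_0$. The points $\tau<1$ with this property have measure at most $(b-3+2\alpha)_+\le(b-2)_+$.

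This proves (6). Together with Step 2 it gives $\sum_b\nu_b\,b>1$, contradicting (2).

*Running time.* Every endpoint $b$ is at most $N$, so $z(t_0,\cdot)$ has $O(N^2)$ jumps on $[0,\xi]$. We can therefore compute $R$ and all the values $I(\sigma)$. The test for type B changes only when $\eta$ or some $t+j\ell$ crosses an endpoint, which happens at $O(N^2)$ values of $\eta$. We check these values, the value $0$, and one value in each remaining interval. ∎

Lemmas 1 and 2, together with (1), prove Theorem 1.

## 6 Lower Bounds

### 6.1 The Constant $\alpha$ Is Optimal

**Theorem 3.** *Fix $\delta_0>0$. The following hold already for $\epsilon=0$, one coupon type and certain adoption.*

*(a) Every algorithm that guarantees $(\alpha+\delta_0)\mathrm{LP}$ needs $2^{\Omega(n)}$ value queries in the worst case.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm gives this guarantee for explicit independent cascade networks, even if all edge probabilities are $1$.*

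We first construct a hidden set. Fix a small $\delta>0$ and an integer $D\ge2e\ln(1/\delta)/\delta$. Let $E$ consist of $k$ groups of $D$ elements, and let $O$ contain one independent uniform element from each group. For $U\subseteq E$, put $j=(|U\cap O|-\lfloor\delta k\rfloor)_+$ and
$$q_O(U)=\min\Big\{1-\delta,\ 1-\big(1-\tfrac1k\big)^{|U|-j}\big(1-\tfrac jk\big)\Big\},$$
$$\psi(U)=\min\Big\{1-\delta,\ 1-\big(1-\tfrac1k\big)^{|U|}\Big\}.$$

**Lemma 3.** *The function $q_O$ is monotone submodular, and $q_O(O)=1-\delta$. Every fixed $U$ satisfies $\Pr[q_O(U)\ne\psi(U)]\le2^{-\delta k}$.*

*Proof.* Before truncation at $1-\delta$, the marginal of a new element outside $O$ is $\frac1k(1-\frac1k)^{|U|-j}(1-\frac jk)$. The marginal of a new element of $O$ is $\frac1k(1-\frac1k)^{|U|-j}$. Both are nonnegative and nonincreasing in $U$, and truncation preserves monotone submodularity. Substitution gives $q_O(O)=1-\delta$.

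Bernoulli's inequality gives $q_O\ge\psi$, so the two functions agree when $|U|\ge k\ln(1/\delta)$. For smaller $U$, they can differ only if $|U\cap O|>\delta k$. This count is a sum of independent indicators with mean $|U|/D\le\delta k/(2e)$. By the Chernoff bound, the event has probability at most $2^{-\delta k}$. ∎

*Proof of Theorem 3.* Let $A=1-(1+\xi)e^{-\xi}=\xi^2-\xi-1$. Taking the tangent at $\xi$, and using $e^{-\xi}=2-\xi$, we have
$$1-e^{-x}\le A+e^{-\xi}x\ \text{ for all }x,\qquad\frac{A+e^{-\xi}}{1+A}=\frac{(\xi-1)^2}{\xi(\xi-1)}=\alpha.\tag{7}$$

(a) The users are $E\cup\{v_0\}$, so $n=kD+1$. The single coupon has value $1$ and is always adopted. Set $B=k+1$, $a_{v_0}=1$, and $a_v=\delta/k$ for $v\in E$. The cascade is
$$\gamma_O(U)=A\,\mathbf 1[v_0\in U]+q_O(U\cap E).$$
The vector equal to $1$ on $O$, to $1-\delta$ on $v_0$, and to $0$ elsewhere lies in $P$. Hence $\mathrm{LP}\ge(1-\delta)(1+A)$.

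Define $\gamma_0$ in the same way, with $\psi$ in place of $q_O$. A set satisfying (Cd) is either $\{v_0\}$ or a subset of $E$. Since $1-1/k\ge e^{-1/(k-1)}$, (7) shows that in both cases
$$\gamma_0(S)\le A+e^{-\xi}\frac{|S|}{k-1}.\tag{8}$$

Run an algorithm with at most $Q$ queries on $\gamma_O$ and on $\gamma_0$, using the same random bits. The run on $\gamma_0$ is independent of $O$. Apply Lemma 3 to its queries and its output. Except with probability $(Q+1)2^{-\delta k}$, the two runs coincide and their output has the same value under both functions.

Always $\gamma_O\le2$, and (Cb) gives $\mathbb E|S|\le k+1$. Averaging over $O$ therefore yields
$$\mathbb E\,\gamma_O(S)\le A+e^{-\xi}\frac{k+1}{k-1}+2(Q+1)2^{-\delta k}.$$
If $Q\le2^{\delta k/2}$, then by (7) some $O$ gives a ratio of at most $\alpha/(1-\delta)+o(1)$. Choose $\delta$ small in terms of $\delta_0$.

(b) We use Feige's [1998] theorem in the form given by Feige et al. [2004]. For all constants $c_0,\delta>0$, it is NP-hard to distinguish the following two cases for a set system and an integer $k$:

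- some $k$ sets cover every point;
- for each $x\le c_0k$, any $x$ sets cover at most a fraction $1-(1-1/k)^x+\delta$ of the points.

Take $c_0=\ln(1/\delta)$. The bound in the second case then holds for every $x$, since it is at least $1$ for $x\ge c_0k$. We may assume that $k$ is large, because bounded $k$ is settled by enumeration.

Replicate all points equally, so that their number $J$ is at least $1/\delta$ times the number of sets. Create one user per set, with edges to its points and distribution cost $\delta/k$. Add a user $v_0$ with edges to $\lfloor AJ\rfloor$ private followers. The user $v_0$, its followers and all points have distribution cost $1$. The coupon and $B$ are as in (a).

In the first case, $\mathrm{LP}\ge(1-\delta)(1+A)J$. In the second case, every set satisfying (Cd) has $\gamma(S)/J$ at most the right side of (8) plus $2\delta$. Every feasible policy then has value at most $(A+e^{-\xi}\frac{k+1}{k-1}+2\delta)J$.

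For small $\delta$ and large $k$, a guarantee of $\alpha+\delta_0$ separates the two cases by a constant multiple of $J$. Cascades in this network can be computed exactly, so averaging independent runs distinguishes the cases. ∎

### 6.2 The Gap of the Relaxation

**Theorem 4.** *Every instance has a feasible policy of value at least $\frac{1-\epsilon}{2(1+\epsilon)}\mathrm{LP}$. This factor is best possible.*

*Proof.* For tightness, take two users with certain adoption, a slack redemption budget, and distribution costs just above $1/2$. Let $\gamma$ equal $1-\epsilon$ on singletons and $2(1+\epsilon)$ on the pair, with $q(U)=|U|$. No policy exceeds $1-\epsilon$, while $\mathrm{LP}$ tends to $2(1+\epsilon)$.

For the guarantee, call $T$ *packable* if $a(T)\le1$. It suffices to find a random packable $T$ with marginals at most $\mathbf y^+$ and $\mathbb E\,g(T)\ge g^+(\mathbf y^+)/2$.

By linear programming duality, the largest attainable $\mathbb E\,g(T)$ is $\min_{\pi\ge0}(\pi\cdot\mathbf y^++\mu)$, where
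$$\mu=\max_{T\text{ packable}}\big(g(T)-\pi(T)\big)\ge0.$$
So it is enough to prove, for each $\pi\ge0$, that
$$\mathbb E[g(O)-2\pi(O)]\le2\mu\quad\text{whenever }\mathbb E\,a(O)\le1.\tag{9}$$

An extreme distribution for (9) is supported on at most two sets $O_1,O_2$, with probabilities $p_1,p_2$. The claim is immediate if its whole support is packable. Assume therefore that $O_1$ is packable and $O_2$ is not.

Partition $O_2$ into the minimum number $k\ge2$ of packable bins, and let $B_1$ be the smallest. Any two bins have total size above $1$, so $p_2k\le2p_2\,a(O_2)\le2$.

Call a bin other than $B_1$ *heavy* if its size exceeds $1-a(O_1)$, and let $j$ be the number of heavy bins. Each has size above $1-x$, where $x=\min\{a(O_1),a(B_1)\}$. If $j\ge1$, then
$$1\ge\mathbb E\,a(O)>x+p_2j(1-x).$$
Thus $p_2j\le1$ in all cases.

Let $Y$ be the union of the other $i=k-j$ bins, and put $\Delta=(g(O_1)-2\pi(O_1))_+\le\mu$. We claim that
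$$g(Y)-\pi(Y)\le i\mu-(i-1)\Delta.$$
If $i=1$ or $\Delta=0$, this follows from subadditivity. Otherwise each of the $i$ bins is packable together with $O_1$. Summing over these $i$ unions and using monotone submodularity gives
$$i\mu\ge g(Y)-\pi(Y)+(i-1)g(O_1)-i\,\pi(O_1).$$
The claim follows because $i\le2(i-1)$.

Each heavy bin adds at most $\mu$. The left side of (9) is therefore at most $p_1\Delta+p_2(k\mu-(i-1)\Delta)$, which is affine in $\Delta\in[0,\mu]$. Its values at the endpoints are $p_2k\mu$ and $(1+p_2j)\mu$, and both are at most $2\mu$. ∎

## 7 Extension: General Objectives on Pairs

Tang notes that his theorem applies beyond coupons, to objectives under a partition matroid and a knapsack. In that generality, surplus pairs of one user can no longer be discarded for free, and the optimal constant changes.

Keep P.A.1 and P.B.1, including the costs $a_{[vd]}=a_v\le1$. Now let $f$ be any function on sets of pairs with $(1-\epsilon)g\le f\le(1+\epsilon)g$, where $g$ is monotone submodular and $\epsilon\le1/2$. Put $\alpha'=(e-1)/(2e-1)$.

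**Theorem 5.** *In this setting, a polynomial-time algorithm obtains $(1-\delta)\alpha'\rho(\epsilon)\mathrm{LP}$. For fixed $\delta_0>0$, guaranteeing $(\alpha'+\delta_0)\mathrm{LP}$ requires $2^{\Omega(n)}$ queries, even when $\epsilon=0$ and $m$ is a sufficiently large constant.*

*Proof.* For the algorithm, it suffices to prove Theorem 1 for $\mathbf y\in P$, with $\alpha'$ in place of $\alpha$ and with (Ca) enforced. The proof of Theorem 2 then applies unchanged.

Build the half-line of Section 5.2, keeping each user's pairs consecutive. Let $y'_i$ be the length of item $i$ inside $[1,\infty)$. Consider the laminar matroid that allows one pair per user, and at most $\lceil y'(Y)\rceil$ pairs from each prefix $Y$ of the users. Its polytope contains $\mathbf y'$.

Swap rounding [Chekuri et al., 2010] samples a set $X$, independent in this matroid, with marginals $\mathbf y'$. It does so without reference to $h$, and $\mathbb E\,h(X)$ is at least the multilinear extension of $h$ at $\mathbf y'$. In particular, $\mathbb E\,h(X)\ge\mathbb E\,h(\Pi(1,1))$.

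The user of the $j$th pair in $X$ ends a prefix of $\mathbf y'$-mass above $j-1$, so this pair has size at most $s(j)$. Hence $a(X)\le\sum_{j\ge1}s(j)\le\int s\le1$.

With probability $\alpha'$, let $T$ be a single uniform point of $[0,1)$. Otherwise let $T=X$. The marginals of $T$ are at most $\mathbf y$. Let $Z=\Pi(1,\theta)$, where $\theta$ has density proportional to $e^\theta$ on $[0,1]$. The integration used for (4) gives
$$\mathbb E\Lambda_Z(\mathbf y)\le\int_0^1h(\{\tau\})\,d\tau+\frac{\mathbb E\,h(\Pi(1,1))}{1-1/e}\le\frac{\mathbb E\,h(T)}{\alpha'},$$
because $(1-\alpha')(1-1/e)=\alpha'$.

For the lower bound, treat the $k$ groups of Lemma 3 as users with $D$ coupons each and distribution cost $\delta/k$. Add a user $v_0$ with distribution cost $1$, and make $B$ slack. Let $f(S)$ equal $q_O(S\cap E)$, plus $1-1/e$ if $S$ contains a pair of $v_0$. Then $\mathrm{LP}\ge(1-\delta)(2-1/e)$.

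A feasible set is either one pair of $v_0$ or at most $k$ elements of $E$. With $\psi$ in place of $q_O$, its value is at most $1-1/e+o(1)$. The coupling in Theorem 3(a) now bounds the ratio of any algorithm with at most $2^{\delta k/2}$ queries by $\alpha'/(1-\delta)+o(1)$. ∎

## 8 Conclusion

For monotone submodular cascades, the constant $0.079$ in Tang's guarantee can be raised arbitrarily close to $0.4569\ldots$ in polynomial time, and no further with subexponentially many queries. The relaxation itself allows $1/2$. General objectives on pairs allow $(e-1)/(2e-1)$ in polynomial time. Our algorithmic bounds are tight when $\epsilon n\to0$. We do not claim that the factor $\rho(\epsilon)$ is optimal for larger errors.
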